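# Collision Avoidance Can Amplify the Formation Error of Over-the-Air Consensus Linearly in the Number of Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how far the over-the-air formation controller of Epp, Molinari and Raisch can take $n$ agents from their desired formation. Without collision avoidance, the largest position error never exceeds its initial value $R$. We show that with collision avoidance it never exceeds $(2n-1)R+n(n-1)\delta_c$, where $\delta_c$ is the range of the repulsion. Conversely, let $n$ and $R/\delta_c$ be large. We construct a formation, a fixed strongly connected directed graph, and worst-case channel coefficients within any prescribed tolerance of $1$, for which the agents converge with error at least $cR\min\{n,\sqrt{nR/\delta_c}\}$. Here $c>0$ depends only on the tolerance, the control gain and the minimal update interval. The worst-case amplification is therefore $\Theta(n)$ for $R\ge n\delta_c$, and it is unbounded even when $R$ is a fixed large multiple of $\delta_c$. The example uses exponentially many updates. Without fading, it reaches the desired formation. For i.i.d. fading whose support contains an interval, suitably chosen large teams show arbitrarily large transient amplification with probability arbitrarily close to one.

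## I. Introduction

In formation control with over-the-air (OtA) consensus, all agents transmit at once and each receives a weighted average with unknown weights. Molinari and Raisch [2] used this to let a team agree on the centroid of a formation. Epp, Molinari and Raisch [1] added a repulsive potential for collision avoidance. Their later work [3] covers more general agent dynamics, but without collision avoidance.

Averaging keeps all values in the convex hull of the initial ones. As long as agents ignore each other, the formation error therefore never exceeds its initial value, whatever the size of the team. The controller of [1] is designed so that its *references* keep this property. For the *positions*, the convergence theorem of [1] asserts that the velocities tend to zero, possibly away from the desired formation. It does not say how far away, and we know of no bound on this distance.

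This paper determines the worst-case order of that distance when the initial error $R$ is at least $n$ times the repulsion range $\delta_c$.

- For every graph and channel, the error stays below $(2n-1)R+n(n-1)\delta_c$. On the complete graph with coefficients in a fixed band, it is $O(\sqrt n\,R)$ (Theorem 1).
- For large $n$ and $R/\delta_c$, arbitrarily weak worst-case fading on a suitable fixed directed graph can leave a final error of order $R\min\{n,\sqrt{nR/\delta_c}\}$. This holds for the potential of [1] and for a whole class of radial barriers (Theorem 2).
- For suitably chosen large teams, unbounded transient amplification occurs with high probability under the random fading used in the simulations of [1] (Theorem 3).

The simulations in [1] suggest that fading helps, because it breaks symmetric deadlocks. In our example, fading creates the deadlock. Two agents that meet head-on with crossed targets hold each other away from those targets. We show that small changes of the references can trade two such pairs for one pair whose targets are further apart. Repeating this trade carries an agent across the whole lattice on which the example is built.

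Error bounds independent of the team size are the subject of mesh stability [4] and scalable input-to-state stability [5]. The limitations found in [6], [7] concern linear local feedback. Here every agent tracks an absolute reference that stays within $R$ of its target, and the amplification is caused by the repulsion.

Three ingredients have precedents. Symmetric deadlocks appear in [1] and, for barrier-function controllers, in [8]. Directed graphs on which averaging is exponentially slow are well known, see [9]. Our recursion resembles the pebbling of a pyramid [10].

Section II fixes notation, and Section III defines the formation error. Sections IV and V recall the channel model and the controller. Section VI proves the worst-case bounds, Section VII treats random fading, and Section VIII concludes.

## II. Notation

We write $\|\cdot\|$ and $\|\cdot\|_\infty$ for the Euclidean and maximum norms, and $e_1,e_2$ for the standard basis of $\mathbb R^2$. The first coordinate of a point is its *abscissa* and the second its *height*. In a directed graph, agent $i$ *hears* agent $j$ if there is an arc from $j$ to $i$. The set $\mathcal N_i$ of agents heard by $i$ always contains $i$. The right limit of $x$ at $t$ is $x(t^+)$.

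## III. Preliminaries

Agents $1,\dots,n$ have positions $p_i(t)\in\mathbb R^2$ and desired displacements $d_i\in\mathbb R^2$, which we call *targets*. The *offset* of agent $i$ is $p_i-d_i$. Update times $0=t_0<t_1<\dots$ are given, with $t_{k+1}-t_k\ge\underline\Delta>0$.

Let $0<\delta_s<\delta_c$ be the safety and critical distances. An agent is *in danger* if another agent is at distance at most $\delta_c$. As in [1], we assume throughout that the formation is well-posed, meaning $\|d_i-d_j\|>\delta_c$ for $i\neq j$, and that no agent is in danger at time $0$.

**Definition 1 (Formation error).**
$$E(t):=\min_{z\in\mathbb R^2}\ \max_i\|p_i(t)-d_i-z\|,\qquad R:=E(0).$$

Thus $E$ is the distance to the nearest translate of the formation. We translate coordinates so that all initial offsets have norm at most $R$.

## IV. Communication Model

At time $t_k$, each agent $j$ broadcasts a vector $\mu_j(t_k)\in\mathbb R^2$ and the pilot value $1$. The channel multiplies both by an unknown coefficient $\xi_{ij}(k)>0$ and adds the signals at receiver $i$. Dividing by the received pilot gives
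$$\zeta_i(t_k)=\sum_{j\in\mathcal N_i}h_{ij}(k)\,\mu_j(t_k),\qquad h_{ij}(k)=\frac{\xi_{ij}(k)}{\sum_{l\in\mathcal N_i}\xi_{il}(k)}. \tag{1}$$
There is *no fading* if all coefficients equal $1$.

## V. Control Strategy

Each agent keeps a reference $\vartheta_i$, with $\vartheta_i(0)=p_i(0)$.

### A. Flow Dynamics

Let $f:(\delta_s,\infty)\to[0,\infty)$ be locally Lipschitz and nonincreasing, with $f=0$ on $[\delta_c,\infty)$ and $\int_{\delta_s}^{\delta_c}f=\infty$. The potential of [1] corresponds to $f(x)=\delta_c(\delta_c-\delta_s)^2/(x-\delta_s)^2-x$ on $(\delta_s,\delta_c]$. Set
$$\rho(p)=\sum_{i<j}\int_{\|p_i-p_j\|}^{\infty}f(x)\,dx,\qquad r_i=-\frac{\partial\rho}{\partial p_i}=\sum_{j\ne i}f(\|p_i-p_j\|)\frac{p_i-p_j}{\|p_i-p_j\|}.$$
On $(t_k,t_{k+1})$, the references are constant and
$$\dot p_i=r_i-\gamma_i(t)\,(p_i-\vartheta_i). \tag{2}$$
The gain $\gamma_i(t)$ equals a constant $a>0$ if agent $i$ is in danger at time $t$, or if it has not been in danger during $[t_k,t]$. Otherwise the agent is *recovering*, and $\gamma_i(t)=1/(t_{k+1}-t)$. A recovering agent moves along a straight line at the constant speed that brings it to $\vartheta_i$ at time $t_{k+1}$. These are the three modes of [1].

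A *solution* is continuous, is locally absolutely continuous on each $[t_k,t_{k+1})$, and satisfies (2) almost everywhere. To include sliding motions, we allow any gain between $a$ and $1/(t_{k+1}-t)$ when the nearest other agent is at distance exactly $\delta_c$. In all cases, $\gamma_i\neq a$ implies $r_i=0$.

### B. Jump Dynamics

Agent $i$ broadcasts $\mu_i(t_k)=\vartheta_i(t_k)-d_i$ if it is in danger at $t_k$, and $\mu_i(t_k)=p_i(t_k)-d_i$ otherwise. It then sets
$$\vartheta_i(t_k^+)=d_i+\zeta_i(t_k). \tag{3}$$

The next statement combines Propositions 2–4 of [1].

**Proposition 1 (Broadcast values).** *We have*
$$\mu_i(t_{k+1})=\lambda_i(k)\mu_i(t_k)+(1-\lambda_i(k))\zeta_i(t_k),$$
*where $\lambda_i(k)=e^{-a(t_{k+1}-t_k)}$ if agent $i$ is never in danger during $[t_k,t_{k+1}]$, and $\lambda_i(k)=0$ otherwise. In particular, $\|\mu_i\|\le R$ and $\|\vartheta_i-d_i\|\le R$ at all times.*

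*Proof.* In the first case, integrate (2). In the second case, the agent is either in danger at $t_{k+1}$ and broadcasts $\vartheta_i-d_i$, or it has recovered and $p_i(t_{k+1})=\vartheta_i(t_{k+1})$. The norm bounds follow by induction and convexity. ∎

*Remark.* If the agents ignore each other, each offset moves along a segment toward $\zeta_i(t_k)$. Then $E(t)\le R$ for all $t$.

## VI. Error Amplification

### A. Upper Bounds

**Theorem 1.** *Every solution has the following properties.*

*(i) For arbitrary, possibly time-varying, graphs and positive coefficients,*
$$E(t)\le(2n-1)R+n(n-1)\delta_c .$$

*(ii) If the graph is complete and all coefficients lie in $[1-\varepsilon,1+\varepsilon]$, where $0\le\varepsilon<1$, then*
$$E(t)\le\Big(1+\frac{4\sqrt n}{\eta}\Big)R,\qquad \eta:=(1-e^{-a\underline\Delta})\frac{1-\varepsilon}{1+\varepsilon}.$$

*Proof.* Fix a unit vector $v$. Part (i) rests on two propositions.

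**Proposition 2 (Confinement).** *Let $S$ be a set of $m$ agents on which the other agents exert no force during $[0,T]$. Put $b=\max_{j\in S}v^Td_j+R$. Then $v^Tp_i(t)\le b+(m-1)\delta_c$ for $i\in S$ and $t\le T$.*

*Proof.* Let $x_i=v^Tp_i-b$ and
$$F(t)=\max_{I\subseteq S}\Big[\sum_{i\in I}x_i(t)-\delta_c\sum_{j=1}^{|I|}(m-j)\Big].$$
The empty set gives $F\ge0$, and $F(0)=0$. For almost every $t$, $\dot F$ equals the derivative of the bracket at any maximizer $I$.

Removing an element from $I$ cannot increase the bracket, so $x_i\ge(m-|I|)\delta_c\ge0$ for $i\in I$. Adding an element cannot increase it either, so $x_j\le(m-|I|-1)\delta_c$ for $j\in S\setminus I$. Hence no force acts between $I$ and $S\setminus I$. The forces within $I$ cancel. Since $v^T\vartheta_i\le b$ by Proposition 1,
$$\dot F=-\sum_{i\in I}\gamma_i\,v^T(p_i-\vartheta_i)\le0 .$$
Thus $F\equiv0$, and the one-element sets give the claim. ∎

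**Proposition 3 (Separation).** *Suppose the sorted numbers $v^Td_i$ have a gap longer than $G:=2R+(n-1)\delta_c$. Then agents on opposite sides of the gap always stay more than $\delta_c$ apart.*

*Proof.* Let $m$ agents lie below the gap. Suppose the projections of the two groups on $v$ first come within $\delta_c$ at time $T$. Apply Proposition 2 to the lower group with $v$, and to the upper group with $-v$. At time $T$, the projections then differ by more than
$$G-2R-(m-1)\delta_c-(n-m-1)\delta_c=\delta_c,$$
a contradiction. ∎

Fix an agent $i$. Let $S$ consist of the agents below the first such gap above $v^Td_i$, or of all agents if there is no such gap. Then $\max_{j\in S}v^Td_j\le v^Td_i+(n-1)G$. The two propositions give
$$v^T(p_i-d_i)\le(n-1)G+R+(n-1)\delta_c=(2n-1)R+n(n-1)\delta_c.$$
Since $v$ is arbitrary, (i) follows.

For (ii), let $W=\frac a2\sum_i\|p_i-\vartheta_i\|^2+\rho(p)$. Equation (2) reads $\dot p_i=-(\gamma_i/a)\,\partial W/\partial p_i$, so $W$ does not increase between updates. Initially $W=0$. At time $t_k$, the quantity $\sqrt{2W/a}$ increases by at most $\sqrt nJ_k$, where $J_k=\max_i\|\vartheta_i(t_k^+)-\vartheta_i(t_k)\|$.

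Let $D_k$ be the diameter of $\{\mu_i(t_k)\}_i$. By Proposition 1, $\mu(t_{k+1})$ arises from $\mu(t_k)$ through a row-stochastic matrix with all entries at least $\eta/n$. Hence $D_k\le2R(1-\eta)^k$. Moreover $J_0\le D_0$ and $J_k\le D_{k-1}$, because the old and new values of $\vartheta_i-d_i$ lie in the corresponding convex hull. Therefore
$$\|p_i-\vartheta_i\|\le\sqrt n\sum_kJ_k\le4\sqrt nR/\eta.$$
Adding $\|\vartheta_i-d_i\|\le R$ proves (ii). ∎

### B. Lower Bound

**Theorem 2.** *For every $\varepsilon\in(0,1)$ there is $c>0$, depending only on $\varepsilon$ and $a\underline\Delta$, with the following property. Let $n\ge1/c$ and $R\ge\delta_c/c$. Then there are a formation, initial positions with $E(0)=R$, and a fixed strongly connected graph in which each agent hears at most six agents, such that:*

*(i) Without fading, $E(t)\le R$ for all $t$, and $E(t)\to0$.*

*(ii) For some coefficients in $[1-\varepsilon,1+\varepsilon]$, all equal to $1$ after finitely many updates, there is a unique solution. Its references agree on a centroid in the limit, its positions converge, its velocities tend to zero, and*
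$$\lim_{t\to\infty}E(t)\ \ge\ cR\min\Big\{n,\sqrt{nR/\delta_c}\Big\}.$$

For $R\ge n\delta_c$ and large $n$, the worst-case values of $\sup_tE(t)/R$ and $\limsup_{t\to\infty}E(t)/R$ therefore both lie between $cn$ and $3n$. For the fixed initial error $R=\delta_c/c$, the final error can be as large as $c\sqrt n\,R$.

*Proof.* We first treat the references of some agents, called *workers*, as inputs that may be reset at each update time. Afterwards we produce these inputs by fading. Constants in $O(\cdot)$ depend only on $a\underline\Delta$.

**The lattice.** Let $m,q\ge2$ be integers and let $g\ge20q\delta_c$. The workers have targets
$$(ig,jg),\qquad 0\le i\le4m+3,\quad 0\le j<\lceil m/q\rceil ,$$
and they start at these targets. We call $i$ the column and $j$ the row. There are $N=4(m+1)\lceil m/q\rceil$ workers.

For $0\le s\le m$, *site* $s$ consists of columns $4s,\dots,4s+3$, and we put $X_s=4sg$. For $0\le\ell<m$, *lane* $\ell$ is the horizontal line at height $Y_\ell=(\ell+\frac12)g/q$. Each lane is at distance at least $10\delta_c$ from every row and every other lane. References are *admissible* if $\|\vartheta_i-d_i\|_\infty\le10g$.

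**Locks.** A *lock* consists of two workers at equal height and at distance $\sigma<\delta_c$, with no other agent within $\delta_c$ of either. The left worker has reference $z+\frac D2e_1$ and the right worker has reference $z-\frac D2e_1$. We call $D>0$ the *span*. By (2), the heights stay equal, and the midpoint $P$ and the distance obey
$$\dot P=-a(P-z),\qquad\dot\sigma=-a(\sigma+D)+2f(\sigma). \tag{4}$$
The last expression is negative at $\delta_c$ and tends to $+\infty$ at $\delta_s$. So an undisturbed lock persists under all changes of $z$ and $D$.

In a *lock of sites* $(s,s')$, with $s<s'$, the left worker belongs to site $s'$ and the right worker to site $s$. It is *parked in lane* $\ell$ if $P=z=(\frac12(X_s+X_{s'}),Y_\ell)$ and $D=X_{s'}-X_s$.

A *body* is a lock or a single worker that is not in danger. For a single worker, we let $P$ be its position and $z$ its reference. We call $P$ the *center* of the body, and the body *rests* if $z=P$.

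**Regular trajectories.** Call a trajectory on a bounded interval *regular* if both of the following hold.

- The distance $\delta_c$ is attained only at finitely many times, none of which is an update time.
- At these times, the agents concerned form pairs $\{i,j\}$ with no third agent within $\delta_c$. In each pair, $(\vartheta_i-p_i)^T(p_j-p_i)$ and $(\vartheta_j-p_j)^T(p_i-p_j)$ are nonzero and have the same sign.

Such a pair crosses the distance $\delta_c$ transversally for all positive gains, so it cannot slide. Between crossings, each agent follows a locally Lipschitz differential equation or an explicit straight line. A regular trajectory is thus the only solution for its data. Its crossing times, positions and broadcast values vary continuously under small changes of the references.

**Proposition 4 (Moving).** *Suppose the centers of all bodies are more than $6\delta_c$ apart in $\|\cdot\|_\infty$. Select one body, and a destination at distance $O(g)$ from its center and more than $6\delta_c$, in $\|\cdot\|_\infty$, from all other centers. In $O(N)$ updates the body can be moved there, while the others rest and no two bodies interact. Its point $z$ stays within $2g$, in $\|\cdot\|_\infty$, of the segment from start to destination.*

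*Proof.* The closed squares of half-side $3\delta_c$ around the other centers are disjoint and contain neither endpoint. Follow the segment, and go around the boundary of each square that it enters. This polygon has $O(N)$ edges and length $O(g+N\delta_c)$, and it stays within $6\delta_c\le g$ of the segment. Along it, workers of different bodies are at least $2\delta_c$ apart.

Choosing $z=P+y/(1-e^{-a(t_{k+1}-t_k)})$ moves the center straight by the vector $y$ in one update interval. Steps with $\|y\|\le(1-e^{-a\underline\Delta})g$ keep $\|z-P\|\le g$. ∎

In the next two propositions, every body not mentioned rests at its target or is parked, alone, in a lane that is not mentioned. These bodies are at least $10\delta_c$ from the lanes in use, so Proposition 4 applies to all moves below.

**Proposition 5 (Locking).** *Two workers at their targets in sites $s$ and $s+1$ can be turned into a lock parked in an empty lane $\ell$. This takes $O(N)$ updates and a regular trajectory.*

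*Proof.* Put $X=\frac12(X_s+X_{s+1})$. Move the worker of site $s+1$ to $(X-\frac g2,Y_\ell)$ and the other worker to $(X+\frac g2,Y_\ell)$. Give them the references of a lock with $z=(X,Y_\ell)$ and span $D\in[3g,5g]$. They approach head-on and reach distance $\delta_c$ after time
$$a^{-1}\ln\frac{g+D}{\delta_c+D}<1/a.$$
This time is strictly monotone in $D$. Choose $D$ so that the contact does not occur at an update time. At the next update, set the span to $4g$. ∎

**Proposition 6 (Exchange).** *Let $s'-s\ge2$. Suppose locks of sites $(s+1,s')$ and $(s,s'-1)$ are parked in lanes $\ell$ and $\ell+1$, in either order. Then the workers of sites $s$ and $s'$ can be turned into a lock parked in lane $\ell$, and the other two can be returned to their targets. This takes $O(N)$ updates and a regular trajectory.*

*Proof.* Let $U,V$ be the workers of the first lock, from sites $s'$ and $s+1$. Let $U',V'$ be those of the second lock, from sites $s$ and $s'-1$. Put $X=\frac12(X_s+X_{s'})$. Both locks have span $D=4(s'-s-1)g\ge4g$.

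Move the first lock to $Z=(X-\frac g2,Y_\ell)$ and the second to $(X+\frac g2,Y_\ell)$. From left to right, the order is now $U,V,V',U'$.

*Making the locks symmetric.* Let both locks rest for the fewest update intervals that last at least $1/a$ in total. Use spans $D$ and $D'\in[D-g,D+g]$, and call the two distances $\sigma$ and $\sigma'$.

For $D'=D+g$, equation (4) and the monotonicity of $f$ give $\dot\sigma-\dot\sigma'\ge ag$ whenever $\sigma\le\sigma'$. Since $|\sigma-\sigma'|<\delta_c<g$, we end with $\sigma>\sigma'$. For $D'=D-g$, we likewise end with $\sigma<\sigma'$. By continuity, some $D'$ gives $\sigma=\sigma'$. The four positions are then symmetric about the vertical line at abscissa $X$.

*Releasing the locks.* Let $\beta\in(0,\delta_c]$ and $Q=(D,2\beta)$. Give $U$ and $V$ the references $Z+Q/2$ and $Z-Q/2$. Give $U'$ and $V'$ the mirror images of these references. The motion remains mirror symmetric.

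The midpoint of $U$ and $V$ stays at $Z$. Let $w=p_U-p_V$, and let $\psi\in(0,\pi)$ be the angle between $w$ and $Q$. While $\|w\|\le\delta_c$,
$$\frac{d}{dt}\ln\tan\frac\psi2=-\frac{a\|Q\|}{\|w\|},\qquad\frac d{dt}\|w\|=a\big(\|Q\|\cos\psi-\|w\|\big)+2f(\|w\|). \tag{5}$$
Initially $\sin\psi=2\beta/\|Q\|$, so $\tan(\psi/2)\le\|Q\|/\beta$. Once $\psi\le\pi/3$, the second equation gives $\frac d{dt}\|w\|\ge a\delta_c$. Hence $\|w\|$ first reaches $\delta_c$ after a finite time $\tau(\beta)$.

For $\beta=\delta_c$, put $x=\|Q\|/\delta_c$. If the pair is still in contact after time $1/a$, then $\tan(\psi/2)\le xe^{-x}<\tan(\pi/6)$. So $\tau(\delta_c)\le2/a$.

The crossing is transversal. Indeed, suppose the derivative of $\|w\|$ vanished at $\tau$. Then $\delta_c-\|w(t)\|$ and $f(\|w(t)\|)$ would be $o(\tau-t)$ as $t\uparrow\tau$. Since $\dot\psi(\tau)<0$, the quantity $\|Q\|\cos\psi(t)-\delta_c$ would be negative and of exact order $\tau-t$. By (5), $\|w\|$ would decrease just before $\tau$, which is impossible. Thus
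$$w^T(Q-w)>0\quad\text{at time }\tau, \tag{6}$$
and $\tau$ is continuous in $\beta$.

For $\beta=0$ the lock persists, so $\tau(\beta)\to\infty$ as $\beta\to0$. We can therefore fix $\beta$ such that $\tau(\beta)\le3/a$ and the crossing does not occur at an update time.

*Forming the new lock.* After the crossing, all four workers are recovering. The vector $w$ moves straight toward $Q$, and $\|w\|$ increases by (6).

The reference of $U$ has abscissa $X-\frac g2+\frac D2\ge X+\frac{3g}2$. So $U$ reaches abscissa $X-\delta_c/2$ strictly before the next update. At that moment it meets its mirror image $U'$ head-on. Their heights agree, their reference heights agree, and their references are crossed. They form a lock of span $D-g$, whose center has abscissa $X$.

Throughout, $V$ has abscissa at most $X-\frac g2+\frac{\delta_c}2$, and $V'$ is its mirror image. They meet neither each other nor the new lock, and they reach their references at the next update. These references have abscissas $X_{s+1}-\frac{5g}2$ and $X_{s'-1}+\frac{5g}2$. All four workers stay within $\delta_c$ of lane $\ell$, so no other body is affected.

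Finally, move $V$ and $V'$ to their targets and park the new lock. Regularity follows from (6), since $\vartheta_U-p_U=p_V-\vartheta_V=(Q-w)/2$ at the crossing, and from the head-on meeting of $U$ and $U'$. ∎

**Proposition 7 (Transport).** *There is an admissible reference sequence of $K=O(N2^m)$ updates, with a regular trajectory, that ends as follows. The workers of row $0$ in columns $0$ and $4m+1$ form a lock of sites $(0,m)$, centered at the midpoint of their targets. All other workers are at their targets. The worker of row $0$ in column $1$ keeps its target as its reference throughout.*

*Proof.* To *draw* a worker of site $s$ for lane $\ell$ means to select an unused worker of that site in row $\lfloor\ell/q\rfloor$.

Let $B$ be a worker of site $s$ drawn for lane $\ell$, and let all lanes from $\ell$ upward be empty. The procedure $\mathrm{Carry}(B,s',\ell)$ locks $B$ with a worker of site $s'$ and parks the lock in lane $\ell$. Every other worker that it uses is returned to its target.

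If $s'=s+1$, the procedure draws a worker of site $s'$ for lane $\ell$ and applies Proposition 5. If $s'\ge s+2$, it performs four steps:

1. Run $\mathrm{Carry}(B,s'-1,\ell)$.
2. Draw a worker $B'$ of site $s'$ for lane $\ell+1$.
3. Run $\mathrm{Carry}(B',s+1,\ell+1)$.
4. Apply Proposition 6 in lane $\ell$, which locks $B$ with $B'$.

For $s'<s$, the increments of the site indices change sign.

Put $j=|s'-s|$. By induction, the procedure uses only lanes $\ell,\dots,\ell+j-1$. Apart from $B$, it uses only the $j$ sites from the one next to $s$ through $s'$. It applies Propositions 5 and 6 a total of $2^j-1$ times.

Run $\mathrm{Carry}(B,m,0)$ with $B$ in column $0$ of row $0$. When step 2 of this outermost call is reached, site $m$ is unused. Since $\lfloor1/q\rfloor=0$, we can draw column $4m+1$ of row $0$. At the end, move the lock to $((2m+\frac12)g,0)$, which is at distance at least $g/2$ from every target. No other worker of site $0$ is ever used.

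*Every draw is possible.* Count a worker as used from the moment it is drawn. Just after a draw, the used workers are as follows: for each lane $\ell=0,\dots,\bar\ell$ with a running call, the first argument $B_\ell$ of that call and at most one partner $A_\ell$.

The site of $B_{\ell+2}$ lies strictly between those of $B_\ell$ and $B_{\ell+1}$, so the $B_\ell$ belong to distinct sites. For $\ell<\bar\ell$, the site of $A_\ell$ is adjacent to that of $B_{\ell+1}$. A site therefore contains at most one $B_\ell$, at most two $A_\ell$ with $\ell<\bar\ell$, and possibly $A_{\bar\ell}$. Its four workers in each row suffice.

*The references are admissible.* A single worker of site $s$ is moved only between points whose abscissas are within $3g$ of $X_s$. A lock of sites $(s,s')$ is moved only between points whose abscissas are within $5g/2$ of $\frac12(X_s+X_{s'})$, and its span is set within $g$ of $X_{s'}-X_s$. The release references have abscissas within $5g/2$ of the respective $X_s$. By Proposition 4, every reference abscissa is thus within $5g$ of $X_s$, and within $8g$ of the target abscissa.

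A worker drawn for lane $\ell$ has its target within $g$ of that lane. If it is drawn as a first argument, it becomes a partner in lane $\ell-1$, unless $\ell=0$. A partner is released in the next exchange involving its lock, which takes place in its current lane or the one below. So the worker visits only lanes $\ell$, $\ell-1$ and $\ell-2$. Its reference height stays within $g+2g/q+2g+\delta_c\le5g$ of its target height. ∎

**The network.** Arrange the workers in a directed cycle, so that worker $i$ hears itself and its predecessor $i^-$. Call the worker of row $0$ in column $1$ the *hub*.

For each $v\in\{\pm e_1,\pm e_2\}$, add a *chain* of $L\ge2$ agents $(v,1),\dots,(v,L)$, all with initial offset $Rv$. The arcs are as follows.

- For $j<L$, agent $(v,j)$ hears itself, the *head* $(v,1)$, and $(v,j+1)$.
- The *tail* $(v,L)$ hears itself, the head, and the hub.
- Every worker also hears the four heads.

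This graph is strongly connected, each agent hears at most six agents, and $E(0)=R$. Place the target of each chain agent at horizontal distance more than $G$ from all other targets. By Proposition 3, chain agents are never in danger.

**Proposition 8 (Slow heads).** *Whatever the tails hear, $\|\mu_{(v,1)}(t_k)-Rv\|\le2R\,\hat e_1(k)$, where $\hat e_1(k)\geq0$ depends only on the coefficients of chain $v$. If these coefficients are all equal, or are i.i.d., then*
$$\mathbb E\,\hat e_1(k)\le(1+k)\,2^{1-L}.$$

*Proof.* Put $\lambda_k=e^{-a(t_{k+1}-t_k)}$ and $\hat e_L\equiv1$. For $j<L$, let $\hat e_j(0)=0$ and
$$\hat e_j(k+1)=\lambda_k\hat e_j(k)+(1-\lambda_k)\sum_{l\in\{1,j,j+1\}}h_{jl}(k)\,\hat e_l(k),$$
where $h_{jl}$ are the normalized coefficients within the chain. Proposition 1 and induction give $\|\mu_{(v,j)}(t_k)-Rv\|\le2R\hat e_j(k)$.

The weights $h_{jl}(k)$ in one sum have equal means and are independent of $\hat e(k)$. The average of $2^{l-1}$ over the set $\{1,j,j+1\}$ is at most $2^{j-1}+1$. Induction therefore gives $\mathbb E\,\hat e_j(k)\le(2^{j-1}+k)2^{1-L}$. ∎

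**Producing the references by fading.** Set $g=\varepsilon R/80$ and assume $2^{L-3}\ge K+1$. At worker $i$, give head $(v,1)$ the coefficient $1+v^T\varphi_i(k)$, with $\varphi_i(k)\in\mathbb R^2$ to be chosen. All other coefficients in the network equal $1$.

As long as the hub broadcasts $0$, the four chains follow the same scalar recursion. Hence $\mu_{(v,j)}(t_k)=\alpha_j(k)Rv$, with $\alpha_j(k)\in[0,1]$ independent of $v$. Proposition 8 gives $\alpha_1(k)\ge\frac12$ for $k\le K$. Since $\sum_vv=0$ and $\sum_vvv^T=2I$, equation (1) becomes
$$\zeta_i(t_k)=\tfrac16\big(\mu_i(t_k)+\mu_{i^-}(t_k)+2\alpha_1(k)R\,\varphi_i(k)\big). \tag{7}$$
If all earlier references were admissible, Proposition 1 gives $\|\mu_i(t_k)\|_\infty\le10g$ for every worker. Any admissible new reference is then obtained from (7) with
$$\|\varphi_i(k)\|_\infty\le(60g+20g)/R=\varepsilon .$$
By induction, we can realize the sequence of Proposition 7 at times $t_0,\dots,t_{K-1}$. In particular, the hub does broadcast $0$ throughout.

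At time $t_K$, set every worker's reference to its target. For the two locked workers, this means resting with span $(4m+1)g$. At $t_{K+1}$ all workers broadcast $0$: the single ones are at their targets, and the locked ones broadcast $\vartheta_i-d_i$. From then on take $\varphi_i=0$. By (7), the workers' references never change again.

The recursion for $\alpha(k)$ is substochastic. From every chain agent, at most $L$ steps lead to the hub, each with weight at least $(1-e^{-a\underline\Delta})/3$. Hence $\alpha(k)\to0$. All references therefore agree on the centroid $0$ in the limit, and the chain agents converge to their targets.

The distance $\sigma$ in the remaining lock converges, by the scalar equation in (4). So all positions converge and all velocities tend to zero. No distance crosses $\delta_c$ after $t_K$, so the solution is unique. The offsets of the two locked workers differ by more than $(4m+1)g$, and thus
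$$\lim_{t\to\infty}E(t)>2mg. \tag{8}$$

Without fading, (7) shows that the workers never move. No agent is ever in danger, and again $\alpha(k)\to0$. This proves (i).

**Counting the agents.** Take $q=\lfloor g/(20\delta_c)\rfloor$. For $R\ge3200\,\delta_c/\varepsilon$, we have $q\ge2$ and $q\ge\varepsilon R/(3200\,\delta_c)$.

Since $N\le8m(1+m/q)\le16m^2$, any $L\ge C_1m$ satisfies $2^{L-3}\ge K+1$, where $C_1$ depends only on $a\underline\Delta$. Put
$$m=\big\lfloor c_1\min\{n,\sqrt{nq}\}\big\rfloor ,$$
where $c_1>0$ satisfies $(8+4C_1)c_1+8c_1^2\le1$. Then $N+4C_1m\le n$, and $m\ge2$ for large $n$. We may take $C_1$ to be an integer and set $L=\lfloor(n-N)/4\rfloor$.

At most three agents are left over. Insert them into the cycle as workers that start and rest at distant targets. Now (8) yields the bound in (ii). ∎

## VII. Random Fading

The coefficients in Theorem 2 are chosen adversarially. The transient part of the construction is stable under small perturbations, however, so it also occurs by chance. Only ratios of coefficients enter (1). After rescaling, the next theorem therefore covers every law whose support contains an interval, including the uniform law on $(0,1)$ used in [1].

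**Theorem 3.** *Let the coefficients be positive and i.i.d. over arcs and updates. Suppose their support contains $[1-\varepsilon,1+\varepsilon]$ for some $\varepsilon\in(0,1)$, and fix $R\ge3200\,\delta_c/\varepsilon$. For every $M\ge1$ there are a number of agents, a formation, initial positions with $E(0)=R$, a fixed strongly connected graph and a time $T$ with the following property. With probability at least $1-1/M$, every solution on $[0,T]$ satisfies $E(T)\ge MR$.*

*Proof.* Take $g=\varepsilon R/80$, $q=2$, and $m\ge2$ with $2mg\ge MR$. Let $K$ be as in Proposition 7, and put $T=t_K$.

First consider one lattice whose heads broadcast exactly $Rv$. Equation (7) with $\alpha_1=1$ gives coefficients in $[1-\varepsilon,1+\varepsilon]$ that realize Proposition 7. Call them *nominal*.

The resulting trajectory is regular, and (1) is continuous. So there is $\kappa>0$ such that two workers have offsets more than $4mg$ apart at time $T$, provided that at $t_0,\dots,t_{K-1}$:

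- (a) the workers' coefficients are within $\kappa$ of the nominal ones;
- (b) each head $(v,1)$ broadcasts a value within $\kappa$ of $Rv$.

These conditions imply $E(T)\ge2mg\ge MR$. Event (a) has a probability $\pi_0>0$.

Choose $J$ with $(1-\pi_0)^J\le1/(2M)$. Take $J$ translated copies of the lattice, each with its own cycle. Let all workers hear the same four heads, and let each tail hear all $J$ hubs. Separate the targets of the copies and of the individual chain agents by horizontal gaps longer than $G$. By Proposition 3, these groups never interact physically.

The events (a) for different copies are independent, so at least one occurs with probability at least $1-1/(2M)$. By Proposition 8, Markov's inequality and a union bound, (b) holds for every solution outside an event of probability at most $8RK^2\,2^{1-L}/\kappa$. Choose $L$ so that this is at most $1/(2M)$. ∎

## VIII. Conclusion

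The controller of [1] keeps every reference within the initial error of its target, but it cannot do the same for the positions. For $R\ge n\delta_c$, the worst-case amplification of the formation error is $\Theta(n)$. The lower bound holds under arbitrarily weak fading and for every repulsion $f$ allowed in Section V. Reshaping the potential within this class therefore cannot give a bound independent of the team size.

The examples have limitations. The construction takes exponentially many updates, and it uses a directed graph on which agreement is slow. By Theorem 1(ii), a complete graph with bounded fading does not allow linear amplification. The final lock in Theorem 2 is unstable, and Theorem 3 concerns only the transient error, with no useful bound on the number of agents.

Three questions remain open. When $R$ is a fixed large multiple of $\delta_c$, our bounds place the worst-case amplification only between orders $\sqrt n$ and $n^2$. We do not know whether the bound in Theorem 1(ii) is attained. We also do not know whether linear amplification can occur within polynomially many updates.

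## References

[1] M. Epp, F. Molinari, and J. Raisch, "Exploiting over-the-air consensus for collision avoidance and formation control in multi-agent systems," arXiv:2403.14386, 2024.

[2] F. Molinari and J. Raisch, "Efficient consensus-based formation control with discrete-time broadcast updates," in *IEEE Conference on Decision and Control*, pp. 4172–4177, 2019.

[3] M. Epp, F. Molinari, and J. Raisch, "Over-the-air consensus-based formation control of heterogeneous agents: Communication-rate and geometry-aware convergence guarantees," arXiv:2603.10245, 2026.

[4] A. Pant, P. Seiler, and K. Hedrick, "Mesh stability of look-ahead interconnected systems," *IEEE Transactions on Automatic Control*, vol. 47, no. 2, 2002.

[5] B. Besselink and S. Knorn, "Scalable input-to-state stability for performance analysis of large-scale networks," *IEEE Control Systems Letters*, vol. 2, no. 3, 2018.

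[6] B. Bamieh, M. R. Jovanović, P. Mitra, and S. Patterson, "Coherence in large-scale networks: Dimension-dependent limitations of local feedback," *IEEE Transactions on Automatic Control*, vol. 57, no. 9, 2012.

[7] E. Tegling, B. Bamieh, and H. Sandberg, "Scale fragilities in localized consensus dynamics," arXiv:2203.11708, 2022.

[8] J. Grover, C. Liu, and K. Sycara, "The before, during, and after of multi-robot deadlock," *International Journal of Robotics Research*, vol. 42, no. 6, 2023.

[9] A. Olshevsky and J. N. Tsitsiklis, "Convergence speed in distributed consensus and averaging," *SIAM Journal on Control and Optimization*, vol. 48, no. 1, 2009.

[10] S. A. Cook, "An observation on time-storage trade off," *Journal of Computer and System Sciences*, vol. 9, no. 3, 1974.
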